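# Limits of the Leave-One-Out Factor Weights in Rational Quadratic Kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article identifies what the initial factor weights of rational quadratic kriging estimate. The weights minimize the leave-one-out error of a nearest-neighbor kernel regression, and they have been observed to resemble total Sobol' indices. For uniform inputs and deterministic responses, we prove that they converge instead to the normalized mean squared partial derivatives. They also remove inert factors fast enough to give the prediction rate of the active dimension. With Gaussian noise, this limit holds if and only if at least five factors are active. With four active factors, the weights remain random. With three or fewer, one factor takes all the weight, and the active factors are ranked uniformly at random whatever their effects. Computing the criterion within small batches restores convergence in every case.

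*Keywords: Cross-validation; Factor importance; Kernel regression; Metric learning; Sensitivity analysis.*

## 1 Introduction

The length scales of an anisotropic kernel serve two purposes. They decide which observations count as close to a prediction site, and they are commonly read as measures of factor importance (Rasmussen and Williams, 2006). The second use requires knowing what the fitted values estimate.

Rational quadratic kriging (RQK; Song and Joseph, 2026) uses the kernel

$$R(x,x')=\left(1+\frac{\|x-x'\|_w^2}{\theta^2}\right)^{-p},\qquad \|u\|_w^2=\sum_{k=1}^d w_ku_k^2,\qquad \sum_{k=1}^d w_k=1 .$$

Its first fitting step sets $\theta=\theta_0$ and minimizes

$$\mathrm{LOO}(w)=\frac1n\sum_{i=1}^n\left\{Y_i-\frac{\sum_{j\in N_i}R(X_i,X_j)Y_j}{\sum_{j\in N_i}R(X_i,X_j)}\right\}^2, \tag{1}$$

where $N_i$ holds the $K$ nearest neighbors of $X_i$. The defaults are $K=d+1$ for deterministic data and $K=2d+1$ for noisy data. On the borehole function, Song and Joseph found the minimizer close to the total Sobol' indices estimated by the method of Huang and Joseph (2025). They cautioned against treating the weights as sensitivity indices, and their theory keeps $w$ fixed. We ask whether the minimizer converges to some sensitivity index, and if so, to which.

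The answer depends on the noise in an unexpected way. Consider the toy example $y=x_1+\sigma\varepsilon$ on $[0,1]^2$, where $x_2$ is inert. When $\sigma=0$, we show that the weight of $x_2$ is $o_p(n^{-2})$. For every $\sigma>0$, the weight of $x_2$ is close to one with probability tending to $1/3$. If the response is the sum of five factors, this failure disappears.

Criteria like (1) were used to fit metrics by Lowe (1995), Navot et al. (2005), Lendasse et al. (2006), and Weinberger and Tesauro (2007). The closest theory concerns smoothers that average a growing number of observations. Hall, Li and Racine (2007) showed that cross-validated bandwidths smooth out irrelevant regressors, and Conn and Li (2019) obtained the rate of the active dimension for cross-validated bandwidth matrices. Neither result covers (1), where $K$ is fixed and the noise does not average out.

Another line of work builds the metric directly from estimated gradients (Kpotufe and Boularias, 2012; Trivedi et al., 2014). Kuzborskij and Cesa-Bianchi (2017) remarked that they did not know whether minimizing a pairwise loss recovers such a metric. We show that minimizing (1) over diagonal metrics does, and we determine exactly when noise prevents it. We are not aware of an earlier limit theorem for this minimizer.

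Section 2 defines the estimator and separates the criterion into signal and noise. Section 3 states the limit theorems, and Section 4 gives a remedy for noisy data. Section 5 compares the limit with total Sobol' indices, and Section 6 concludes. All proofs are in the Appendix.

## 2 The leave-one-out weight estimator

Let $X_1,\dots,X_n$ be i.i.d. uniform on $\mathcal X=[0,1]^d$ with $d\ge2$, and let $Y_i=m(X_i)+\sigma\varepsilon_i$. Here $\sigma\ge0$, the $\varepsilon_i$ are i.i.d. standard normal and independent of the inputs, and $m\in C^1(\mathcal X)$ is not constant. The quantities $d$, $K\ge1$, $p>0$ and $\theta_0>0$ are fixed.

The neighbors in (1) are those of the seminorm $\|\cdot\|_w$, with ties broken by index. Zero weights are allowed. Since (1) is discontinuous, we let $\hat w$ be any measurable choice with

$$\mathrm{LOO}(\hat w)\le\inf_w\mathrm{LOO}(w)+n^{-3}.$$

The derivative-based global sensitivity measures of Sobol' and Kucherenko (2009), and their normalized values, are

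$$G_k=\int_{\mathcal X}\{\partial_km(x)\}^2dx,\qquad w_k^*=\frac{G_k}{G_1+\dots+G_d}.$$

The factors in $S=\{k:G_k>0\}$ are *active*, the others are *inert*, and $d_0=|S|$.

The weights can differ by powers of $n$, so we use logarithmic coordinates. Put $\phi(t)=e^{2t}\min(t,1)$, an increasing bijection of $[0,\infty)$. Each $w$ corresponds to exactly one $v\in[0,\infty)^d$ with

$$w_k\propto\phi(v_k),\qquad \sum_{k=1}^d v_k=\log n .$$

Write $\hat v$ and $v^*$ for the coordinates of $\hat w$ and $w^*$. Neighbors differ in coordinate $k$ by about $h_k=e^{-v_k}$, and $\prod_kh_k=1/n$. The largest active width is

$$H(v)=\max_{k\in S}h_k\ \ge\ n^{-1/d_0}.$$

Let $A_v$ be the matrix with entries $\mathbb I\{j\in N_i\}/K$, and let $\mathbf m=(m(X_i))_{i\le n}$. Define

$$b(v)=(I-A_v)\mathbf m,\qquad B_n(v)=\frac{\|b(v)\|^2}{n},$$

$$Q_v=(I-A_v)^\top(I-A_v)-\Big(1+\frac1K\Big)I,\qquad Z_n(v)=\frac{\varepsilon^\top Q_v\varepsilon}{\sqrt n}.$$

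Note that $\operatorname{tr}Q_v=0$.

**Lemma 1 (Signal and noise).** *With probability tending to one, for all $v$,*

$$\mathrm{LOO}(w)=\sigma^2\Big(1+\frac1K\Big)\frac{\|\varepsilon\|^2}{n}+B_n(v)+\frac{\sigma^2}{\sqrt n}Z_n(v)+\Delta_n(v),$$

*where $B_n(v)\le C(\log n)^2H(v)^2$, $|Z_n(v)|\le C\log n$, and*

$$|\Delta_n(v)|\le C(\log n)^4\left\{n^{-2/d}H(v)^2+\sigma n^{-1/2}H(v)\right\}.$$

The first term is free of $w$. The minimum of the signal $B_n$ will turn out to have order $n^{-2/d_0}$, while the noise term has order $n^{-1/2}$. These orders cross at $d_0=4$. The same comparison is familiar from variance estimation with a fixed metric (Munk et al., 2005; Devroye et al., 2018). Here we must locate the minimum over all weights, including degenerate ones.

## 3 Convergence of the weights

We begin with the case where the signal dominates. Let $\omega$ be the volume of the unit ball in $\mathbb R^{d_0}$, and set

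$$\kappa=\frac{\big(\prod_{k\in S}G_k\big)^{1/d_0}}{K^2\,\omega^{2/d_0}}\sum_{j=1}^K\frac{\Gamma(j+2/d_0)}{\Gamma(j)} .$$

**Theorem 1 (Deterministic data, or at least five active factors).** *Suppose $\sigma=0$ or $d_0\ge5$. Then*

1. $\hat w\overset p\to w^*$*;*
2. $\hat w_k=o_p(n^{-2/d_0})$ *for every inert $k$;*
3. $n^{2/d_0}B_n(\hat v)\overset p\to\kappa$*.*

The limit $w^*$ does not depend on $K$, $p$ or $\theta_0$. The constant $\kappa$ does not depend on the number of inert factors, so these cost nothing to first order, although (1) has no sparsity penalty.

The second statement matters for prediction. Song and Joseph (2026, Proposition 3) showed that, as $\theta\to0$, the RQK predictor tends to

$$\hat m_0(x)=\frac{\sum_ia_i(x)Y_i}{\sum_ia_i(x)},\qquad a_i(x)=\frac{\|x-X_i\|_w^{-2p}}{\sum_{j\ne i}\|X_i-X_j\|_w^{-2p}} .$$

**Corollary 1 (Adaptation to sparsity).** *Suppose $\sigma=0$ and $2p>d_0+1$, and compute $\hat m_0$ with $w=\hat w$. For an independent uniform test point $X_0$,*

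$$\hat m_0(X_0)-m(X_0)=\mathcal O_p(n^{-1/d_0}).$$

The default $p=(d+1)/2$ meets the condition whenever some factor is inert. For comparison, the uniform bounds of Song and Joseph for fixed weights are at best of order $n^{-1/d}$.

With four active factors, signal and noise have the same order.

**Theorem 2 (Four active factors).** *Suppose $\sigma>0$ and $d_0=4$. Then $1/\hat w_k=\mathcal O_p(1)$ for active $k$, and $\hat w_k=\mathcal O_p(n^{-1/2})$ for inert $k$. However, for any two distinct active factors $k,k'$ and any $M>0$,*

$$\liminf_{n\to\infty}\mathbb P(\hat w_k>M\hat w_{k'})>0 .$$

With fewer active factors, the signal only enforces $h_k\lesssim n^{-1/4}$ for $k\in S$, up to logarithmic factors. The noise chooses among all the weights that satisfy this constraint. To describe its choice, put $\hat t=\hat v/\log n$, and for $S\subseteq J\subseteq\{1,\dots,d\}$ define the simplex

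$$F_J=\Big\{t\in[0,1]^d:\ \sum_kt_k=1,\quad t_k\ge\tfrac14\text{ for }k\in S,\quad t_k=0\text{ for }k\notin J\Big\}.$$

**Theorem 3 (At most three active factors).** *Suppose $\sigma>0$ and $d_0\le3$. Every subsequential limit of the law of $\hat t$ is a mixture of the uniform distributions on the simplices $F_J$ with $J\supseteq S$ and $|J|\ge2$. In particular, if $d=d_0$, then*

$$\hat t\ \overset d\to\ \tfrac14\mathbf 1+\big(1-\tfrac d4\big)D,\qquad D\sim\mathrm{Dirichlet}(1,\dots,1).$$

For example, when $d=d_0=2$, the ratio $\log(\hat w_1/\hat w_2)/\log n$ is asymptotically uniform on $[-1,1]$. This holds for every such $m$ and every $\sigma>0$.

**Corollary 2 (Random ranking).** *Under the conditions of Theorem 3:*

1. $\max_k\hat w_k\overset p\to1$*.*
2. *Each ordering of the active weights has limiting probability $1/d_0!$.*
3. *If $d_0=1$, the probability that an inert factor has the largest weight stays bounded away from zero. It tends to $1/3$ when $d=2$.*

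Together, these results show that

$$\hat w\overset p\to w^*\quad\Longleftrightarrow\quad\sigma=0\ \text{ or }\ d_0\ge5 .$$

Even in Theorem 3, neighbors remain close in every active coordinate. The failure therefore concerns the interpretation of the weights, and it barely affects the value of the criterion.

## 4 A practical fitting strategy

When $d_0$ is small, the neighbors are so close that their differences carry too little signal. We can move them apart by searching within batches. This is the device of partitioned cross-validation (Marron, 1987).

**Theorem 4 (Batched weights).** *Fix $0<a<1/4$ and put $n_0=\lfloor n^a\rfloor$. Divide the data by index into $\lfloor n/n_0\rfloor$ batches of size $n_0$, discarding the remainder. Let $\tilde w$ minimize the average of the within-batch criteria (1), up to $n^{-3}$. Then $\tilde w\overset p\to w^*$ for every $\sigma\ge0$ and every $d_0\ge1$.*

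The procedure requires no knowledge of $\sigma$ or $d_0$. Unlike a bandwidth, the weights need no rescaling from $n_0$ to $n$, because their limit does not involve the sample size.

## 5 Comparison with total Sobol' indices

Let $T_k=\mathbb E\operatorname{Var}\{m(X)\mid X_{-k}\}$ be the unnormalized total Sobol' index. If $m$ is affine in $x_k$ when the other inputs are fixed, then $G_k=12T_k$. The two normalized measures therefore coincide for multilinear functions. This offers an explanation for the agreement on the borehole function, which is nearly affine in each of its main inputs.

In general there is only the one-sided bound $T_k\le G_k/\pi^2$ (Sobol' and Kucherenko, 2009). The difference already appears for another benchmark of Song and Joseph, the Friedman function

$$m(x)=10\sin(\pi x_1x_2)+20(x_3-0.5)^2+10x_4+5x_5 .$$

Direct integration gives $G_1=G_2=50\pi^2/3-25/2$, $G_3=400/3$, $G_4=100$ and $G_5=25$.

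**Table 1.** *Normalized importance measures for the Friedman function.*

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ |
|---|---|---|---|---|---|
| Limit of $\hat w$ | 0.27 | 0.27 | 0.24 | 0.18 | 0.04 |
| Total Sobol' index | 0.25 | 0.25 | 0.09 | 0.33 | 0.08 |

Since $d_0=5$, Theorem 1 applies with or without noise. The factor $x_4$ ranks first by total Sobol' index and fourth by weight.

## 6 Conclusion

The initial weights of RQK estimate derivative-based sensitivity measures without estimating any derivative. With noisy data they do so exactly when at least five factors are active, and batching removes this restriction.

Our results concern global minimizers of (1), with uniform inputs and fixed $d$, $K$ and $\theta_0$. They do not cover the output of a local optimizer or the final RQK weights. The convergence in Theorem 3 takes place on a logarithmic scale and may be slow.

Two finer questions remain. We have not identified a limit law for $d_0=4$. We also have not determined the mixture proportions in Theorem 3 when more than one simplex is eligible. The conclusions of Corollary 2 hold for any proportions.

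## Appendix A: Proofs of theoretical results

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $v$. "With high probability" means with probability $1-\mathcal O(n^{-A})$, where $A$ is arbitrary and the constants may depend on it. We label the factors so that $1\in S$.

### A.1 Nearest-neighbor geometry

Put $|u|_v^2=\sum_k\phi(v_k)u_k^2$, a multiple of $\|u\|_w^2$. Treating $v_k\ge1$ and $v_k<1$ separately gives

$$|u_k|\le h_k\max(|u|_v,e)\qquad\text{for }u\in[-1,1]^d. \tag{A.1}$$

Let $\rho_{i,j}$ be the $|\cdot|_v$-distance from $X_i$ to its $j$th nearest neighbor. Call $i$ *$\delta$-unstable at $v$* if $\rho_{i,K+1}^2\le(1+\delta)\rho_{i,K}^2+\delta$.

**Lemma A.1.**

(a) *Almost surely, for all $v$, each point is among the $K+1$ nearest neighbors of at most $C$ others.*

(b) *$\mathbb P(\rho_{1,K+1}>r)\le Ce^{-cr}$. With high probability, $\rho_{i,K+1}\le C\log n$ for all $i$ and $v$.*

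(c) *A given $i$ is $\delta$-unstable at a given $v$ with probability at most $C\delta^{1/4}$. If $\|v-v'\|_\infty\le\delta\le1$ and $N_i(v)\ne N_i(v')$, then $i$ is $C\delta$-unstable at $v$.*

*Proof.* (a) This is the cone argument of Stone (1977). Rescale so that $|\cdot|_v$ is Euclidean, dropping coordinates of zero weight. Almost surely the points remain distinct for all $v$. Cover space by $C$ cones with apex $X_j$, in each of which all angles are below $60^\circ$. Among any $K+2$ points in one cone, the farthest from $X_j$ is strictly closer to the other $K+1$ than to $X_j$.

(b) For $r\ge\sqrt d$, a ball of radius $r$ centered in $\mathcal X$ contains a box in $\mathcal X$ with sides $\min(rh_k/\sqrt d,1)$. This box either equals $\mathcal X$ or has volume at least $r/(n\sqrt d)$. A binomial tail bound gives the first claim.

Every box of volume at least $C\log n/n$ contains a box of at least half that volume with corners in $n^{-2}\mathbb Z^d$. There are polynomially many such boxes, so with high probability each contains at least $K+2$ points.

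(c) Assume $\delta\le1$ and condition on $X_i$. Let $V(r)$ be the volume of the part of $\mathcal X$ within distance $r$ of $X_i$. Since $\max_kv_k\ge1$, we have $V(r)\le Cr/n$ for $r\le1$. Hence $\mathbb P(\rho_{i,K}\le\delta^{1/4})\le C\delta^{1/4}$.

If $\rho_{i,K}>\delta^{1/4}$, instability implies $\rho_{i,K+1}^2\le(1+2\sqrt\delta)\rho_{i,K}^2$. Convexity gives $V(\lambda r)\le\lambda^dV(r)$ for $\lambda\ge1$, so

$$V(\rho_{i,K})/V(\rho_{i,K+1})\ge(1+2\sqrt\delta)^{-d/2}.$$

This ratio has the $\mathrm{Beta}(K,1)$ law, so the event has probability at most $C\sqrt\delta$.

Finally, $\phi'\le C(1+\phi)$ gives $|u|_{v'}^2\le(1+C\delta)|u|_v^2+C\delta$ on $[-1,1]^d$, and likewise with $v$ and $v'$ exchanged. Apply these two inequalities to a point that leaves $N_i$ and a point that enters it. ∎

From now on, let $\delta=1/\lceil(\log n)^{16}\rceil$, and let $\mathcal G$ be the grid of all $v$ with $v_2,\dots,v_d\in\delta\mathbb Z$. Then $|\mathcal G|\le(\log n)^C$. Obtain $v^\circ\in\mathcal G$ from $v$ by rounding $v_2,\dots,v_d$ down and adjusting $v_1$.

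By (a), replacing one input changes the number of unstable points by at most $C$. McDiarmid's inequality, part (c) and a union bound over $\mathcal G$ show that, with high probability,

$$\#\{i:N_i(v)\ne N_i(v^\circ)\}\le Cn(\log n)^{-4}\qquad\text{for all }v. \tag{A.2}$$

### A.2 Proof of Lemma 1

We prove that the lemma holds with high probability, together with

$$|Z_n(v)-Z_n(v^\circ)|\le C/\log n\qquad\text{for all }v. \tag{A.3}$$

Work on the events of Lemma A.1(b) and (A.2). Let $\tilde A$ be the matrix of kernel weights in (1), and put $E=\tilde A-A_v$. Since $\sum_k\phi(v_k)\ge\max_kh_k^{-2}$, neighbors satisfy

$$\|X_i-X_j\|_w^2\le\eta:=C(\log n)^2\min(n^{-2/d},H^2).$$

Thus $E$ has entries $\mathcal O(\eta)$ and zero row sums. All these matrices have boundedly many nonzero entries in each row and column, and hence bounded operator norms. By (A.1), neighbors also satisfy $|m(X_i)-m(X_j)|\le CH\log n$. Therefore

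$$\|b\|_\infty\le CH\log n,\qquad \|E\mathbf m\|_\infty\le C\eta H\log n .$$

The first inequality bounds $B_n$.

Put $P=(I-A_v)^\top(I-A_v)$ and $\tilde P=(I-\tilde A)^\top(I-\tilde A)$. Then

$$n\Delta_n=\big(\|b-E\mathbf m\|^2-\|b\|^2\big)+2\sigma\varepsilon^\top\tilde P\mathbf m+\sigma^2\varepsilon^\top(\tilde P-P)\varepsilon .$$

The first term is $\mathcal O(n\eta H^2\log^2n)$. The matrix $E$ is orthogonal to both $I$ and $A_v$ in the Frobenius inner product, so

$$\operatorname{tr}(\tilde P-P)=\|E\|_F^2\le Cn\eta^2 .$$

Both quantities are $\mathcal O(n^{1-2/d}H^2\log^4n)$. Moreover,

$$\|\tilde P\mathbf m\|\le C\sqrt n\,H\log n,\qquad \|\tilde P-P\|_F\le C\sqrt n\,H\log^2n,$$

$$\|Q_v\|_F\le C\sqrt n,\qquad \|Q_v-Q_{v^\circ}\|_F\le C\sqrt n\,(\log n)^{-2}.$$

Condition on the inputs. For a fixed vector $g$, a fixed symmetric matrix $D$ and $x\ge1$, each of the standard Gaussian bounds

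$$|g^\top\varepsilon|\le Cx\|g\|,\qquad |\varepsilon^\top D\varepsilon-\operatorname{tr}D|\le Cx\|D\|_F$$

fails with probability at most $2e^{-x}$.

The sets $N_i$ are determined by the signs of fewer than $n^3$ linear forms in $w$. Thus $A_v$ takes $\mathcal O(n^{3d})$ values. On each set of $w$ where $A_v$ is constant, the entries of $\tilde A$ are $C$-Lipschitz in $w$. Take a union bound over $n^{-10}$-nets of these sets, with $x=C\log n$. Both Gaussian bounds then hold for all the vectors and matrices above, up to an additive $n^{-5}$. Since $H\ge1/n$, this error is absorbed, and the claims follow. ∎

### A.3 Proof of Theorem 1

#### A.3.1 Additional lemma for Theorem 1

**Lemma A.2 (The signal).**

(a) *With high probability, $B_n(v)\ge cH(v)^2$ for all $v$.*

(b) *For each $\epsilon>0$ there is $\epsilon'>0$ such that, with high probability, $n^{2/d_0}B_n(v)$ is at least $\kappa-\epsilon$ for all $v$, and at least $\kappa+\epsilon'$ whenever $\|v-v^*\|_\infty\ge\epsilon$.*

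(c) *$n^{2/d_0}B_n(v^*)\to\kappa$ in $L^1$. For any deterministic sequence $v=v_n$, we have $B_n(v)\le CH(v)^2$ with probability tending to one.*

*Proof.* **Reduction to expectations.** Put $\beta_{n,M}(v)=\mathbb E\min\{b_1(v)^2/H(v)^2,M\}$. Replacing one input changes at most $C$ of the $b_i$. For fixed $M$, McDiarmid's inequality on $\mathcal G$ and (A.2) give, with high probability,

$$B_n(v)/H(v)^2\ge\beta_{n,M}(v^\circ)-o(1)\qquad\text{uniformly in }v. \tag{A.4}$$

Also, $|b_1|/H\le C(1+\rho_{1,K})$ has uniformly exponential tails. Truncation and McDiarmid's inequality thus give, along any deterministic sequence,

$$(B_n-\mathbb Eb_1^2)/H^2\to0\quad\text{in }L^1. \tag{A.5}$$

This proves the second claim of (c).

**Local limit.** Take any sequence $v_n$, and pass to a subsequence along which $h_k\to\bar h_k$ for each $k$. The set $J=\{k:\bar h_k=0\}$ is nonempty. Given $X_1=x\in(0,1)^d$, the rescaled points $((X_{jk}-x_k)/h_k)_{k\le d}$, $j\ge2$, are uniform on a box of volume $n$. They converge to a unit-rate Poisson process on

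$$\Omega_x=\mathbb R^J\times\prod_{k\notin J}\big[-x_k/\bar h_k,\ (1-x_k)/\bar h_k\big].$$

The squared distance from $x$ converges to $\sum_k\alpha_ku_k^2$, where $\alpha_k=\lim\min(v_k,1)$. Its sublevel sets in $\Omega_x$ are bounded, and ties have probability zero. The $K$ nearest points therefore converge in law to the $K$ nearest Poisson points $U_1,\dots,U_K$. As an unordered tuple, these have a positive density on $\Omega_x^K$. Write $\bar U$ for their average.

**Part (a).** Suppose first that $S\subseteq J$. Along a further subsequence, $h_k/H\to g_k$ for $k\in S$, with $g_{k_0}=1$ for some $k_0\in S$. Then

$$b_1/H\overset d\to-\sum_{k\in S}g_k\,\partial_km(x)\,\bar U_k .$$

Otherwise, pick $k_0\in S\setminus J$. Then $H$ has a positive limit, and

$$b_1\overset d\to m(x)-\frac1K\sum_{j=1}^Km(x+\bar h\odot U_j),$$

where $\odot$ is the coordinatewise product. In both cases the limit is a continuous function of the $U_j$. It is not identically zero when $\partial_{k_0}m(x)\ne0$, which holds on a nonempty open set of $x$. Hence $\beta_{n,1}(v_n)$ cannot tend to zero along any subsequence. Now (A.4) proves (a).

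**Parts (b) and (c).** By (a), it suffices to consider $H\le C_0n^{-1/d_0}$ for a large constant $C_0$. Since $\prod_kh_k=1/n$ and $h_k\le1$, we then have $J=S$. Along a subsequence, $n^{1/d_0}h_k\to g_k\in(0,\infty)$ for $k\in S$. Thus

$$n^{1/d_0}b_1\overset d\to\zeta=-\sum_{k\in S}g_k\,\partial_km(X_1)\,\bar U_k .$$

The $S$-components of the Poisson points form a homogeneous process on $\mathbb R^S$ with rate

$$\lambda=\prod_{k\notin S}\bar h_k^{-1}=\prod_{k\in S}g_k .$$

Apply an independent Haar orthogonal matrix to the $S$-component of each point. This preserves both the law of the process and the ranking of its points. All cross terms therefore vanish, and

$$\mathbb E[\zeta^2\mid x]=\frac1{d_0K^2}\Big[\sum_{k\in S}g_k^2\{\partial_km(x)\}^2\Big]\ \sum_{j=1}^K\mathbb E\big[\|U_{j,S}\|^2\mid x\big].$$

Let $r_j$ be the $j$th smallest norm among the $S$-components of all the points. Then $\lambda\omega r_j^{d_0}$ has the $\mathrm{Gamma}(j)$ law, and

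$$\sum_{j=1}^K\mathbb E\big[\|U_{j,S}\|^2\mid x\big]\ge\sum_{j=1}^K\mathbb Er_j^2=(\lambda\omega)^{-2/d_0}\sum_{j=1}^K\frac{\Gamma(j+2/d_0)}{\Gamma(j)} .$$

Equality holds if $\alpha_k=0$ for all inert $k$. Otherwise the inequality is strict, because the two selections of $K$ points differ with positive probability. The inequality of arithmetic and geometric means gives

$$\frac1{d_0}\sum_{k\in S}g_k^2G_k\ge\lambda^{2/d_0}\Big(\prod_{k\in S}G_k\Big)^{1/d_0},$$

with equality exactly when $g_k^2G_k$ is constant on $S$. Hence $\mathbb E\zeta^2\ge\kappa$, with equality if and only if $v_n-v^*\to0$ along the subsequence. Uniform integrability and (A.5) now complete (c).

For (b), we claim that for some $M$ and all large $n$,

$$n^{2/d_0}H^2\beta_{n,M}(v)\ge\kappa+1/M$$

whenever $H\le2C_0n^{-1/d_0}$ and $\|v-v^*\|_\infty\ge\epsilon/2$. If not, take counterexamples with $M,n\to\infty$. The left side is at least $\mathbb E\min(n^{2/d_0}b_1^2,M)$, so Fatou's lemma gives a subsequential limit with $\mathbb E\zeta^2\le\kappa$. This is a contradiction. The same argument gives the lower bound $\kappa-\epsilon/2$ without the restriction on $v-v^*$. Apply (A.4) to finish. ∎

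#### A.3.2 Proof of Theorem 1

Recall that $H^2\ge n^{-2/d_0}$. If $\sigma=0$ or $d_0\ge5$, the last two terms in Lemma 1 are $o(H^2)$ uniformly in $v$. By Lemma A.2(a), they are $o(B_n)$. Hence $B_n(\hat v)\le\{1+o_p(1)\}B_n(v^*)$.

Lemma A.2(b) and (c) now give the third statement and $\hat v-v^*\overset p\to0$. The first statement follows. Finally, $\phi(\hat v_k)\overset p\to0$ for inert $k$, while $\sum_k\phi(\hat v_k)$ has order $n^{2/d_0}$. This is the second statement. ∎

#### A.3.3 Proof of Corollary 1

Let $D_{ij}=n^{1/d_0}\|X_{i,S}-X_{j,S}\|$ for $0\le i,j\le n$, and let $r_i=\min_{j\ne0,i}D_{ij}$. Then $\mathbb E[(1+r_i)^{2p}\mid X_i]\le C$. The predictor is unchanged when the norm is rescaled. With probability tending to one, $cD_{ij}^2\le|X_i-X_j|_{\hat v}^2\le CD_{ij}^2+1$ for all pairs. On this event,

$$n^{1/d_0}\sum_ia_i(X_0)\,|m(X_i)-m(X_0)|\le C\sum_iD_{0i}^{1-2p}(1+r_i)^{2p}.$$

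The terms with $D_{0i}\ge\epsilon$ have expected sum at most $C\int_{\|u\|\ge\epsilon}\|u\|^{1-2p}du$. The integral is over $\mathbb R^{d_0}$ and is finite. Other terms occur with probability $\mathcal O(\epsilon^{d_0})$. The right side is therefore $\mathcal O_p(1)$.

For large $M$, some $i$ has $D_{0i}\le M$ with probability close to one. For this $i$,

$$\frac1{a_i(X_0)}\le C(1+M)^{2p}\sum_{i':D_{0i'}\le M}\ \sum_{j\ne0,i'}D_{i'j}^{-2p}.$$

The double sum is $\mathcal O_p(1)$ by the same truncation. Thus $1/\sum_ia_i(X_0)=\mathcal O_p(1)$. ∎

### A.4 Proof of Theorem 2

Suppose $\sigma>0$. Lemmas 1 and A.2(a) give $|\Delta_n|\le B_n/2+n^{-3/4}$. Together with (A.3), the definition of $\hat w$ implies that, with high probability,

$$Z_n(\hat v^\circ)+c\sqrt n\,H(\hat v^\circ)^2\le Z_n(v)+C\sqrt n\,B_n(v)+\frac C{\log n}\qquad\text{for all }v\in\mathcal G. \tag{A.6}$$

This inequality and the next two lemmas hold for every $d_0$.

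#### A.4.1 Additional lemmas for Theorems 2 and 3

The field $Z_n$ is centered, with covariance

$$\Sigma(v,v')=\frac2n\,\mathbb E\operatorname{tr}(Q_vQ_{v'})=2\,\mathbb E\sum_jQ_v(1,j)Q_{v'}(1,j).$$

Put $q_v(x)=\mathbb E[Q_v(1,1)\mid X_1=x]$, and define

$$\Sigma_1(v,v')=2\int q_vq_{v'},\qquad \Sigma_2=\Sigma-\Sigma_1 .$$

Both are positive semidefinite. Indeed, $\Sigma_2$ is twice the expected inner product of the first rows after $q_v(X_1)$ and $q_{v'}(X_1)$ are subtracted from their diagonal entries.

Set $\ell=\lceil(\log\log n)^2\rceil$, so that $e^{-c\ell}$ is smaller than every power of $1/\log n$. Call a shift $z$ *admissible at $v$* if $\sum_kz_k=0$, and $\min(v_k,v_k+z_k)\ge\ell$ whenever $z_k\ne0$.

**Lemma A.3 (Covariance of the noise).**

(a) *$c\le\Sigma_2(v,v)\le\Sigma(v,v)\le C$, and $\mathbb E\{Z_n(v)-Z_n(v')\}^2\le C\|v-v'\|_\infty^{1/4}$.*

(b) *$|\Sigma_2(v,v')|\le Ce^{-c\|v-v'\|_\infty}$.*

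(c) *If $z$ is admissible at $v$ and $v'$, then $|\Sigma(v+z,v'+z)-\Sigma(v,v')|$ and $\int|q_{v+z}-q_v|$ are at most $Ce^{-c\ell}$.*

(d) *If every $v_k$ is either zero or at least $\ell$, then $\int|q_v|\le Ce^{-c\ell}$.*

*Proof.* (a) The matrix $(I-A_v)^\top(I-A_v)$ has zero row sums and diagonal entries at least one. The off-diagonal entries in a row of $Q_v$ therefore sum to at most $-1$. They are bounded, and at most $C$ of them are nonzero. This gives the variance bounds. The increment equals

$$\frac2n\,\mathbb E\|Q_v-Q_{v'}\|_F^2\le C\,\mathbb P\{N_1(v)\ne N_1(v')\},$$

and Lemma A.1(c) applies.

For the remaining parts we localize. Given $r\ge e$, delete from $A_v$ all edges of $|\cdot|_v$-length greater than $r$, and let $Q_v^r$ be the resulting version of $Q_v$. Each deletion changes at most $C$ rows. By exchangeability and Lemma A.1(b), the first rows of $Q_v$ and $Q_v^r$ differ with probability at most $Ce^{-cr}$.

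The first row of $Q_v^r$ is supported on, and determined by, the points within distance $2r$ of $X_1$. By (A.1), these lie in

$$W_v=\{y\in\mathcal X:\ |y_k-X_{1k}|\le2rh_k\text{ for all }k\}.$$

(b) Take $r=\|v-v'\|_\infty\le\log n$, which we may assume exceeds $e$. Since $\sum_k\max(v_k,v_k')\ge\log n+r$, the set $W_v\cap W_{v'}$ has volume at most $Cr^de^{-r}/n$. Except with probability $Cr^de^{-r}$, it contains no point besides $X_1$. In that case the two localized rows overlap only in their diagonal entries.

Given $X_1$, the other points in $W_v\cup W_{v'}$ are within total variation distance $Cr^d/n$ of a Poisson process. The restrictions of this process to $W_v\setminus W_{v'}$ and $W_{v'}\setminus W_v$ are independent. The diagonal entries are thus conditionally independent up to these errors, and

$$|\Sigma_2(v,v')|\le C\big(e^{-cr}+r^de^{-r}+r^d/n\big).$$

Since $1/n\le e^{-r}$, this proves (b).

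(c) Take $r=\ell$. Except with probability $C\ell e^{-\ell}$, the point $X_1$ is farther than $2\ell e^{-\ell}$ from the faces of $\mathcal X$ in every coordinate with $z_k\ne0$. The map

$$y_k\mapsto X_{1k}+e^{-z_k}(y_k-X_{1k})$$

then preserves volume and carries $W_v\cup W_{v'}$ onto $W_{v+z}\cup W_{v'+z}$. It transforms both seminorms exactly, because $\phi(t)=e^{2t}$ for $t\ge1$. The two pairs of localized rows have the same conditional law.

(d) Take $r=\ell$ again. The function $\mathbb E[Q_v^\ell(1,1)\mid X_1=x]$ does not depend on the coordinates with $v_k=0$. By translation, it is constant when the other coordinates are farther than $2\ell e^{-\ell}$ from the faces. Thus $q_v$ is within $Ce^{-c\ell}$ of a constant in $L^1$. Since $\operatorname{tr}Q_v=0$, we have $\int q_v=0$, and the claim follows. ∎

By part (a), a subset of $\mathcal G$ with diameter $r$ has covering numbers at most $\{C(r+1)/\epsilon^8\}^d$ at scales $\epsilon\le1$ in the metric induced by $\Sigma$. For a centered Gaussian vector $\xi$ with covariance $\Sigma$ on this subset, Dudley's entropy bound gives

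$$\mathbb E\max|\xi|\le C\sqrt{\log(r+2)}. \tag{A.7}$$

**Lemma A.4 (Gaussian approximation).** *Let $\xi$ be a centered Gaussian vector indexed by a subset of $\mathcal G$, with covariance $\Sigma'$ satisfying $\max|\Sigma'-\Sigma|\le Ce^{-c\ell}$. Restrict $Z_n$ to the same subset. Uniformly over Borel sets $\mathcal E$,*

$$\mathbb P(Z_n\in\mathcal E)\le\mathbb P(\xi\in\mathcal E^+)+o(1),\qquad \mathbb P(\xi\in\mathcal E)\le\mathbb P(Z_n\in\mathcal E^+)+o(1),$$

*where $\mathcal E^+$ is the $(1/\log n)$-neighborhood of $\mathcal E$ in the maximum norm.*

*Proof.* We use the interpolation method of Nourdin and Peccati (2012, Chapter 6). Convolution with a product mollifier gives a smooth $f$ with $\mathbb I_{\mathcal E}\le f\le\mathbb I_{\mathcal E^+}$ and second partial derivatives bounded by $C\log^2n$.

Put $\Theta_{vv'}=(2/n)\,\varepsilon^\top Q_vQ_{v'}\varepsilon$. Since $\operatorname{tr}Q_v=0$, Gaussian integration by parts gives

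$$\mathbb E[Z_n(v)\psi(Z_n)]=\sum_{v'}\mathbb E[\Theta_{vv'}\,\partial_{v'}\psi(Z_n)]$$

for smooth $\psi$ with bounded derivatives. Take $\xi$ independent of $Z_n$ and differentiate $\mathbb Ef(\sqrt s\,Z_n+\sqrt{1-s}\,\xi)$ in $s$. This yields

$$|\mathbb Ef(Z_n)-\mathbb Ef(\xi)|\le C(\log n)^2\sum_{v,v'}\mathbb E|\Theta_{vv'}-\Sigma'(v,v')| .$$

Now $\mathbb E\Theta_{vv'}=\Sigma(v,v')$. Given the inputs, $\Theta_{vv'}$ has variance $\mathcal O(1/n)$. Its conditional mean changes by $\mathcal O(1/n)$ when one input is replaced, so this mean also has variance $\mathcal O(1/n)$. The bound is therefore at most $C(\log n)^2|\mathcal G|^2(n^{-1/2}+e^{-c\ell})$, which tends to zero. ∎

#### A.4.2 Proof of Theorem 2

Let $\bar v_k=\frac14\log n$ on $S$, and $\bar v_k=0$ elsewhere. For any $v$, put $s=\max_{k\in S}(\bar v_k-v_k)\ge0$. The coordinates of $v-\bar v$ sum to zero, so $\|v-\bar v\|_\infty\le4s$. With $c$ from (A.6),

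$$c\sqrt n\,H(v)^2=ce^{2s}\ge\Psi(v):=c\,e^{\|v-\bar v\|_\infty/2}.$$

Let $\xi$ be centered Gaussian on $\mathcal G$ with covariance $\Sigma$. Summing (A.7) over shells gives

$$\mathbb E\max_{v\in\mathcal G}\frac{|\xi(v)|}{(1+\|v-\bar v\|_\infty)^2}\le C. \tag{A.8}$$

By Lemma A.4, the corresponding maximum for $Z_n$ is $\mathcal O_p(1)$. Apply (A.6) with $v=\bar v^\circ$ and use Lemma A.2(c). Since $\Psi$ grows exponentially, we obtain $\hat v-\bar v=\mathcal O_p(1)$. This proves the first two claims.

Next fix distinct $k,k'\in S$ and $r>0$. With $e_k$ the coordinate vectors, define

$$\mathcal N=\{v\in\mathcal G:v_k-v_{k'}\le r\},\qquad v'=\{\bar v+r'(e_k-e_{k'})\}^\circ .$$

Take $r'$ to be a large constant. Then $v'$ is far from $\mathcal N$, and its inert coordinates vanish. Lemma A.3(a), (b) and (d) give $|\Sigma(v,v')|\le\Sigma(v',v')/2$ on $\mathcal N$. Hence, on $\mathcal N$,

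$$\xi(v)=\gamma(v)\xi(v')+\xi^\perp(v),\qquad|\gamma(v)|\le\tfrac12,$$

where $\xi^\perp$ is independent of $\xi(v')$.

By (A.8), there is a constant $C_1$ such that $\min_{\mathcal N}(\xi^\perp+\Psi)\ge-C_1$ with probability at least $1/2$. For any constant $\tau>0$, the independent event $\xi(v')\le-\tau$ has probability bounded away from zero. On both events,

$$\min_{\mathcal N}(\xi+\Psi)\ge\xi(v')+\tau/2-C_1 .$$

By Lemma A.2(c), the term $C\sqrt nB_n(v')$ in (A.6) is at most a constant $C_2$ with probability tending to one. Choose $\tau>2(C_1+C_2+1)$, and transfer the last display to $Z_n$ by Lemma A.4. Then (A.6) forces $\hat v^\circ\notin\mathcal N$ with probability bounded away from zero. On that event $\hat w_k\ge e^{2r-o(1)}\hat w_{k'}$. Since $r$ is arbitrary, the proof is complete. ∎

### A.5 Proof of Theorem 3

A noise field that becomes stationary on a logarithmic scale goes back to Darling and Erdős (1956). Samorodnitsky and Shen (2013) proved that the supremum of a suitably mixing stationary process on a long interval has a nearly uniform location. Our field is only approximately stationary, and its law changes near the faces where inert weights vanish. We therefore argue by exchangeability within each face.

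#### A.5.1 Additional lemma for Theorem 3

Let $\mathcal B$ be a family of nonempty subsets of $\mathcal G$, at mutual distance at least $\ell$ in the maximum norm. Suppose that $\mathcal B$ is divided into classes, and that any two sets in a class are translates by a shift admissible at all their points. Fix a representative of each class, and write $\tilde v$ for the point of the representative that corresponds to $v$.

Let $\xi$ be centered Gaussian on the union of the sets, with covariance

$$\Sigma'(v,v')=\Sigma_1(\tilde v,\tilde v')+\mathbb I\{v,v'\text{ lie in the same set}\}\,\Sigma_2(\tilde v,\tilde v'). \tag{A.9}$$

For a subfamily $\mathcal B'$, write $\min_{\mathcal B'}$ for the minimum over its union. Let $\pi(\mathcal B')$ be the probability that $\xi$ attains its overall minimum there.

**Lemma A.5 (Exchangeable sets).** *The function $\pi$ is a probability distribution on $\mathcal B$ and is constant on each class. Uniformly over subfamilies $\mathcal B'$,*

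$$\mathbb P\Big(\min_{\mathcal B'}Z_n\le\min_{\mathcal B\setminus\mathcal B'}Z_n+\frac C{\log n}\Big)\le\pi(\mathcal B')+o(1).$$

*Proof.* The law of $\xi$ is invariant under permutations of the sets within a class. Lemma A.3(b) and (c) give $\max|\Sigma'-\Sigma|\le Ce^{-c\ell}$. By Lemma A.4, we may replace $Z_n$ by $\xi$ and $C$ by $C+2$.

We use Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017). For $N$ jointly Gaussian variables with arbitrary means and variances at least $s^2$, it states that their minimum lies in a given interval of length $\epsilon$ with probability at most $\epsilon(\sqrt{2\log N}+2)/s$.

By (A.9), $\xi$ is the sum of a common field and independent fields on the individual sets. Condition on the common field and on the fields outside $\mathcal B'$. The remaining variances are at least $c$, by Lemma A.3(a). The two minima therefore tie with probability zero, and they lie within $(C+2)/\log n$ of each other with probability $\mathcal O(\sqrt{\log\log n}/\log n)$. ∎

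#### A.5.2 Proof of Theorem 3

**Removing the signal.** Define

$$\mathcal G^+=\{v\in\mathcal G:\min_{k\in S}v_k\ge\tfrac14\log n-\ell\},\qquad \mathcal G^-=\{v\in\mathcal G:\min_{k\in S}v_k\ge\tfrac14\log n+\ell\}.$$

The set $\mathcal G^-$ is nonempty because $d_0\le3$. On it, Lemma 1 gives $\sqrt nB_n\le Ce^{-2\ell}\log^2n$. Since $|Z_n|\le C\log n$, inequality (A.6) shows that, with high probability,

$$\hat v^\circ\in\mathcal G^+\qquad\text{and}\qquad Z_n(\hat v^\circ)\le\min_{\mathcal G^-}Z_n+\frac C{\log n}. \tag{A.10}$$

**Cells.** For integers $j_2,\dots,j_d\ge0$, define the cell

$$\{v\in\mathcal G:\lfloor v_k/\ell\rfloor=j_k\text{ for }k\ge2\}.$$

Its *type* is $J=\{1\}\cup\{k\ge2:j_k\ge1\}$. Consider only the cells that meet $\mathcal G^+$. Their types contain $S$. On each of them $v_1\ge\frac14\log n-d\ell$, so the constraint $v_1\ge0$ does not cut them. Cells of the same type are therefore admissible translates.

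Put $L=\log n/\ell$. For $|J|\ge2$, view $F_J$ as a full-dimensional simplex in the coordinates $J\setminus\{1\}$. Up to a boundary layer of bounded width, the indices of the cells of type $J$ are the lattice points of $LF_J$. The same is true of the cells of type $J$ contained in $\mathcal G^-$.

**Blocks.** Put $s=\lfloor\sqrt L\rfloor$, and remove the cells for which some $j_k\equiv1\pmod s$. The remaining cells of type $J$ group into blocks, each with $s-1$ consecutive indices in every coordinate of $J\setminus\{1\}$. Retain only the complete blocks contained in $\mathcal G^-$.

Distinct blocks, including blocks of different types, are separated by a removed layer and so are at distance at least $\ell$. Blocks of the same type are admissible translates, and they cover a fraction $1-o(1)$ of the cells of that type. The type $\{1\}$ occurs only when $d_0=1$. It has a single cell, which counts as a block.

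**The minimizer lies in a block.** Fix a type with $|J|\ge2$, and fix the parities of its indices. The corresponding cells form a family $\mathcal B$ as in Lemma A.5, with a single class. Let $\mathcal B'$ consist of its cells that lie in no retained block. All its other cells lie in $\mathcal G^-$. By (A.10) and Lemma A.5, the probability that $\hat v^\circ$ lies in a cell of $\mathcal B'$ is at most

$$|\mathcal B'|/|\mathcal B|+o(1)=o(1).$$

There are boundedly many types and parities. Thus $\hat v^\circ$ lies in a retained block with probability tending to one.

**Uniformity.** Now let $\mathcal B$ be the family of all retained blocks, with the types as classes. By (A.10) and Lemma A.5, the probability that $\hat v^\circ$ lies in a block of $\mathcal B'$ is at most $\pi(\mathcal B')+o(1)$. Applying the same bound to the complement of $\mathcal B'$ gives equality up to $o(1)$.

The distribution $\pi$ is uniform within each type. The blocks of type $J$ are congruent and have diameter $o(\log n)$. After division by $\log n$, a uniformly chosen block of type $J$ therefore converges in law to a uniform point of $F_J$. Every subsequential limit of $\hat t$ is thus a mixture of the uniform distributions on the $F_J$.

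**Excluding the type $\{1\}$.** On its single block, the field $\xi$ of (A.9) has covariance $\Sigma$. By (A.7), its minimum there is $\mathcal O_p(\sqrt{\log\ell})$.

There are at least $c\sqrt L$ blocks of type $\{1,\dots,d\}$. At corresponding points of these blocks, $\xi$ equals a common variable of bounded variance plus i.i.d. centered normal variables of variance at least $c$. Their minimum is below $-c'\sqrt{\log L}$ with probability tending to one. Since $\log\ell=o(\log L)$, the $\pi$-probability of the type $\{1\}$ tends to zero. ∎

#### A.5.3 Proof of Corollary 2

Under the uniform law on $F_J$ with $|J|\ge2$, the coordinates in $J$ are almost surely positive and distinct, and the active coordinates are exchangeable. Moreover, $\hat w_k\ge n^{2(\hat t_k-\hat t_{k'})}\hat w_{k'}$ whenever $\hat t_k\ge\hat t_{k'}$. The first two statements follow.

If $d_0=1$, each of the finitely many eligible simplices gives positive probability to an inert coordinate exceeding $1/2$. For $d=2$, the only eligible simplex makes $t_2$ uniform on $[0,3/4]$, so $\mathbb P(t_2>1/2)=1/3$. ∎

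### A.6 Proof of Theorem 4

Define the coordinates $v$ with $n_0$ in place of $n$. The events in Lemmas A.1(b), A.2(a) and A.2(b) fail in a given batch with probability $\mathcal O(n_0^{-A})$ for any $A$. They therefore hold in all batches with probability tending to one. The convergence in Lemma A.2(c) is in $L^1$, so it survives averaging over batches.

The averaged criterion has the form treated in Section A.2, with block-diagonal matrices. The same proof gives Lemma 1, with $B_n$ replaced by the batch average and $n^{-2/d}$ replaced by $n_0^{-2/d}$. The noise term keeps its order $n^{-1/2}\log n$. Since $H^2\ge n_0^{-2}\ge n^{-2a}$ and $2a<1/2$, both the noise term and the remainder are $o(H^2)$ uniformly. The argument of Section A.3.2 then gives $\tilde w\overset p\to w^*$. ∎

## References

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

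Conn, D., and Li, G. (2019). An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. *Scandinavian Journal of Statistics*, 46.

Darling, D. A., and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal*, 23.

Devroye, L., Györfi, L., Lugosi, G., and Walk, H. (2018). A nearest neighbor estimate of the residual variance. *Electronic Journal of Statistics*, 12.

Hall, P., Li, Q., and Racine, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Review of Economics and Statistics*, 89.

Huang, C., and Joseph, V. R. (2025). Factor importance ranking and selection using total indices. *Technometrics*. arXiv:2401.00800.

Kpotufe, S., and Boularias, A. (2012). Gradient weights help nonparametric regressors. *NIPS*.

Kuzborskij, I., and Cesa-Bianchi, N. (2017). Nonparametric online regression while learning the metric. *NIPS*.

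Lendasse, A., Corona, F., Hao, J., Reyhani, N., and Verleysen, M. (2006). Determination of the Mahalanobis matrix using nonparametric noise estimations. *ESANN*.

Lowe, D. G. (1995). Similarity metric learning for a variable-kernel classifier. *Neural Computation*, 7.

Marron, J. S. (1987). Partitioned cross-validation. *Econometric Reviews*, 6.

Munk, A., Bissantz, N., Wagner, T., and Freitag, G. (2005). On difference-based variance estimation in nonparametric regression when the covariate is high dimensional. *Journal of the Royal Statistical Society B*, 67.

Navot, A., Shpigelman, L., Tishby, N., and Vaadia, E. (2005). Nearest neighbor based feature selection for regression and its application to neural activity. *NIPS*.

Nourdin, I., and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Rasmussen, C. E., and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

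Samorodnitsky, G., and Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? *Annals of Probability*, 41.

Sobol', I. M., and Kucherenko, S. (2009). Derivative based global sensitivity measures and their link with global sensitivity indices. *Mathematics and Computers in Simulation*, 79.

Song, D., and Joseph, V. R. (2026). Rational quadratic kriging. arXiv:2610.18077.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5.

Trivedi, S., Wang, J., Kpotufe, S., and Shakhnarovich, G. (2014). A consistent estimator of the expected gradient outerproduct. *UAI*.

Weinberger, K. Q., and Tesauro, G. (2007). Metric learning for kernel regression. *AISTATS*.
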